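# Recognising First-Order Rewritability of Boolean Queries with Covering Axioms Is ExpSpace-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the complexity of deciding whether a d-sirup, that is, a Boolean conjunctive query mediated by the covering axiom $A\sqsubseteq F\sqcup T$, has a first-order rewriting over arbitrary data instances. Gerasimova, Kikot, Kurucz, Podolskii and Zakharyaschev asked whether this problem is complete for 2ExpTime or for 2NExpTime. We prove that it is ExpSpace-complete. The same holds for Boolean unions of conjunctive queries mediated by Schema.org ontologies without enumerations and datatypes. For d-sirups with a single $F$-node that is not also a $T$-node, the problem is PSpace-complete. This refutes the published 2ExpTime lower bound for that class. The main step shows that, for a rewritable query, a choice made at one individual can constrain another individual only at a singly exponential distance. Its proof uses a Helly-type lemma derived from the topological Tverberg theorem.

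## 1. Introduction

### 1.1. The question

An ontology-mediated query (OMQ) is *FO-rewritable* if its certain answers can be computed by a first-order query evaluated directly on the data. Such OMQs can be handed to a relational database system, so one would like to recognise them. For conjunctive queries (CQs) with $\mathcal{ALCI}$ ontologies, and for monadic disjunctive datalog, recognition is 2NExpTime-complete [5, 6].

To locate the source of this difficulty, Gerasimova et al. [1] studied *d-sirups*. These are the OMQs $(\mathsf{cov},q)$, where $\mathsf{cov}=\{A\sqsubseteq F\sqcup T\}$ and $q$ is a Boolean CQ with unary predicates $F,T$ and any binary predicates. A node of $q$ labelled by both $F$ and $T$ is a *twin*, and the other labelled nodes are *solitary*. A *1-CQ* has exactly one solitary $F$-node and at least one solitary $T$-node, or the other way round.

The state of the art is summarised in [1, Section 3.4]. Deciding FO-rewritability of d-sirups is in 2NExpTime. On the strength of [2], it is stated to be 2ExpTime-hard, already for 1-CQs. Closing the gap is posed as an open problem, as is the same question for Schema.org [1, Section 7.1].

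### 1.2. Our contribution

The answer lies below the stated lower bound. Our upper bound covers *flat* ontologies, whose axioms assert disjunctions of concept names about one individual and inspect no concept names at other individuals (Section 2).

**Theorem 1.** *Deciding FO-rewritability over arbitrary ABoxes is*

1. *ExpSpace-complete for d-sirups;*
2. *ExpSpace-complete for Boolean unions of CQs (UCQs) mediated by flat ontologies with role inclusions, and for those mediated by Schema.org ontologies without enumerations and datatypes;*
3. *PSpace-complete for d-sirups with a 1-CQ.*

Since PSpace $\ne$ 2ExpTime, item 3 contradicts the lower bound for 1-CQs in [2] and [1, Section 3.4]. Remark 16 explains where that reduction fails. By item 1, the same lower bound for all d-sirups would imply ExpSpace $=$ 2ExpTime.

Because an ABox may use every predicate, it can fix any choice that the ontology leaves open. We exploit this through *wires*: ABoxes with two choices that can be made separately but not together. An OMQ is FO-rewritable iff the distance between the two choices is bounded. We prove that a finite bound is always singly exponential, in three steps.

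- A longest wire needs at most one free individual at each distance from an end.
- It then needs only polynomially many atoms per unit of length. This is the topological step.
- A wire that is both this sparse and too long contradicts a pumping argument.

The ExpSpace lower bound has to work against the same feature of ABoxes, since fixed choices can replace the branches of a computation tree. We build a query for which any such replacement destroys the witness to non-rewritability.

*Structure of the article.* Section 2 fixes the terminology. Section 3 characterises FO-rewritability by wires and by a game. Section 4 proves the exponential bound and membership in ExpSpace. Section 5 treats 1-CQs, and Section 6 proves ExpSpace-hardness.

### 1.3. Related work

Boundedness of monadic datalog, where derived predicates do not occur in the data, is 2ExpTime-complete [8, 9]. FO-rewritability of disjunctive OMQs was linked to constraint satisfaction problems (CSPs) in [7] and, through instances of high girth, in [5]. For Schema.org, Hernich et al. [4] proved PSpace-hardness for UCQs and a NExpTime upper bound for acyclic ones. PSpace-hardness for d-sirups is due to [3]; we include a short proof for 1-CQs. Bienvenu et al. [10] found that unrestricted ABoxes lower the complexity to PSpace for atomic queries in $\mathcal{EL}$, which is a precursor of item 3.

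Section 3 adapts ideas from finite-domain CSPs. These are the diameter criterion of Larose, Loten and Tardif [11], its relation to mixing [12], and the reduction of mixing to pairs of sites [13]. Implications serve as obstacles to first-order definability in [14, 15]. The topology of CSP solution spaces is studied in [16, 17].

Our lower bound uses a variant of the address-comparison queries of [18, 19]. Simulating several tests within one CQ is also an idea found in [2, 6].

## 2. Preliminaries

An *ABox* is a finite structure for the unary predicates (concept names) and binary predicates of the OMQ. For convenience, individuals that occur in no atom are allowed. The *label* of an individual is its set of concept names. Distances $d(a,b)$ and connectedness refer to the undirected graph of binary atoms. CQs contain at least one atom and are identified with ABoxes. A *match* is a homomorphism from a CQ.

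A *flat ontology* $\mathcal O$ is a finite set of axioms
$$\beta(x)\to C_1(x)\lor\dots\lor C_k(x)\qquad(k\ge0),$$
where the $C_i$ are concept names and the *body* $\beta(x)$ is a connected CQ with free variable $x$, all of whose unary atoms are on $x$. Without enumerations and datatypes, a Schema.org ontology [4] consists of flat axioms and role inclusions.

We consider OMQs $Q=(\mathcal O,u)$ with a Boolean UCQ $u$. We write $\mathcal O,\mathcal A\models u$ if $u$ holds in every model of $\mathcal O$ and $\mathcal A$. The OMQ $Q$ is *FO-rewritable* if the class of such ABoxes $\mathcal A$ is first-order definable. Throughout, $n\ge2$ is the size of $Q$. It bounds the total number of predicates, variables and atoms.

**Two simplifications.** First, we may assume that there are no role inclusions. Replace each binary atom in the bodies and in $u$ by the conjunction of the atoms it implies, and drop the role inclusions. The old OMQ reduces to the new one by adding implied atoms to the ABox. The new one reduces to the old one by deleting atoms whose consequences are missing. Both operations are first-order.

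Second, we may assume that the disjuncts of $u$ are connected. By distributivity, $u$ is a conjunction of at most exponentially many UCQs $u_i$ with connected disjuncts, each no larger than $u$. Certain answers commute with this conjunction. Delete, one at a time, any $u_i$ that follows from another remaining $u_j$ in all models of $\mathcal O$. It suffices to inspect models with at most $n$ elements.

For a remaining $u_i$, a disjoint union of countermodels gives a finite model $\mathcal A_i$ of $\mathcal O$ that refutes $u_i$ and satisfies the other $u_j$. Then $\mathcal O,\mathcal A\models u_i$ iff $\mathcal O,\mathcal A\uplus\mathcal A_i\models u$. So $Q$ is FO-rewritable iff all remaining $(\mathcal O,u_i)$ are. If $u$ is a CQ, the $u_i$ are its components and the reduction takes polynomial space. We make both assumptions from now on.

**Solutions.** A *colour* is a set of concept names. A *pinned ABox* has a distinguished, possibly empty, set of *pinned* individuals; the others are *free*. A *colouring* $s$ assigns to each individual a colour that contains its label, with equality if the individual is pinned. The resulting structure is $\mathcal A[s]$. To *pin $a$ to $c$* means to make $c$ the label of $a$ and declare $a$ pinned.

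A *defect* of $s$ is a match of a disjunct of $u$ in $\mathcal A[s]$, or a match of a body at an individual that violates the axiom. A *solution* is a colouring without defects. Thus an ABox without pins is unsolvable iff $\mathcal O,\mathcal A\models u$. We use three facts freely.

- A defect occupies a connected set of at most $n$ individuals and uses at most $n$ binary atoms.
- Solutions pull back along homomorphisms that send pinned individuals to pinned individuals with the same label. In particular, they survive the deletion of individuals or binary atoms.
- If no pinned individual violates an axiom, then removing the pins does not affect solvability. Indeed, by flatness, the colours of these individuals can be shrunk back to their labels.

**Lemma 2.** *If $Q$ is FO-rewritable, there is $K$ such that every unsolvable pinned ABox has a connected unsolvable induced part with at most $K$ individuals.*

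*Proof.* By Rossman's theorem [20], a first-order class of finite structures that is closed under homomorphisms is defined by a UCQ. So $Q$ has a UCQ-rewriting. Let $K\ge n$ bound its size. If a pinned individual violates an axiom, take that defect. Otherwise the ABox is unsolvable without its pins, so the rewriting has a match. Some connected component of its image is unsolvable. ∎

## 3. Initial observations

### 3.1. Wires

A *literal* prescribes a colour for a free individual. A *wire* is a pinned ABox with literals $\lambda_0,\lambda_1$ on distinct individuals $r_0,r_1$, its *ends*, such that each literal holds in some solution but no solution satisfies both. Its *length* is $d(r_0,r_1)$. The length is finite, because solutions of different components can be combined.

**Example 3.** Let $q=F(x)\land R(x,y)\land T(y)$ and $\mathcal O=\mathsf{cov}$. Take an $R$-path of $A$-individuals. Colouring its first individual $\{A,F\}$ and its last $\{A,T\}$ are separately possible and jointly impossible. So there are wires of every length.

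**Lemma 4 (mixing).** *Suppose all wires have length at most $N$. Let $s,s'$ be solutions of a pinned ABox, and let $X,Y$ be sets of individuals at distance greater than $N$. Then some solution agrees with $s$ on $X$ and with $s'$ on $Y$.*

*Proof.* Otherwise, take a minimal unsatisfiable set of the required literals. It contains a literal on $X$ and a literal on $Y$. Pinning according to all its other literals gives a wire of length greater than $N$. ∎

### 3.2. Types and trees of blocks

A *type* is a set of connected CQs $p(x)$ with one free variable and at most $n$ variables in all. Its *colour* is the set of $C$ such that $C(x)$ belongs to it. The type of an individual in a structure consists of all such CQs true at it. For a type $\tau$, let $\hat\tau$ be obtained by gluing its members at $x$. Types have size $2^{\mathrm{poly}(n)}$.

A *block* is an ABox $\mathcal B$ on $\{1,\dots,m\}$ with $m\le n$. Given types $\tau_1,\dots,\tau_m$, form $\mathcal J$ by attaching $\hat\tau_i$ to each $i$. The tuple is *legal* for $\mathcal B$ if

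- $\mathcal J\not\models u$;
- the type of $i$ in $\mathcal J$ is $\tau_i$, for each $i$;
- every axiom whose body is in $\tau_i$ has a head atom in $\tau_i$.

Legality can be checked in exponential time.

A *tree of blocks* starts with a root block, whose individuals have depth $0$. Further blocks are attached by identifying their individual $1$ with an existing individual. If that individual has depth $i$, the new ones have depth $i+1$.

**Lemma 5.** *(i) If $s$ is a solution of $\mathcal A$ and $h\colon\mathcal B\to\mathcal A$ is a homomorphism from a block, then the types of $h(1),\dots,h(m)$ in $\mathcal A[s]$ form a legal tuple.*

*(ii) If types are assigned to the individuals of a tree of blocks so that every block receives a legal tuple, then their colours form a solution.*

*Proof.* For (i), note that $h$ extends to a homomorphism $\mathcal J\to\mathcal A[s]$.

For (ii), attach $\hat\tau$ to each individual of type $\tau$. Consider a match of a connected CQ with at most $n$ variables in the resulting structure, and fix one variable. Re-root the tree at a block whose structure $\mathcal J$ contains the image of that variable.

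Take a leaf block other than the root, attached at $a$. Consider the part of the image in this block and in the structures attached to its other individuals. If nonempty, this part is connected and contains $a$. By legality, it can be mapped into the structure $\hat\tau$ attached to $a$, fixing $a$. Removing leaves in turn, we move the match into the root's $\mathcal J$ without moving the fixed variable.

Hence $u$ has no match, and every body true at an individual belongs to its assigned type. ∎

### 3.3. A criterion of FO-rewritability

For $N\ge0$, put $D=N+2n$. The game $\mathsf G(N)$ has rounds $i=0,\dots,D$. Each round has three moves.

1. Spoiler chooses a block and two legal tuples $\bar\tau^0,\bar\tau^1$ for it.
2. Duplicator chooses a legal tuple $\bar\tau$.
3. Spoiler chooses a *new* position.

In round $0$, all positions are new. In later rounds, all positions except $1$ are new, and the three tuples must begin with the three types at the previously chosen position. At new positions, $\bar\tau$ must have the colours of $\bar\tau^1$ if $i\le n$, and those of $\bar\tau^0$ if $i>N+n$. A player who cannot move loses, and Duplicator wins if all rounds are completed.

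An ABox without pins is *critical* if it is unsolvable and all its proper induced parts are solvable.

**Theorem 6.** *The following are equivalent:*

*(a) $Q$ is FO-rewritable;*

*(b) critical ABoxes have bounded diameter;*

*(c) wires have bounded length;*

*(d) Duplicator wins $\mathsf G(N)$ for some $N$.*

*Any bound $N$ in (c) works in (d).*

*Proof.* (a) ⇒ (b) follows from Lemma 2.

(b) ⇒ (c). Pin both ends of a wire according to its literals. The result is unsolvable. No pinned individual violates an axiom, since each carries its colour from some solution. So the ABox remains unsolvable without pins. A critical part of it must contain both ends.

(c) ⇒ (d). Fix Spoiler's first block and tuples. His later options depend only on his own moves, so all his continuations form a finite tree of blocks $\mathcal T$. By Lemma 5(ii), his tuples give solutions $s_0,s_1$ of $\mathcal T$. By Lemma 4, some solution $s$ agrees with $s_1$ at depths $\le n$ and with $s_0$ at depths $>N+n$. Duplicator plays the types of $\mathcal T[s]$, which are legal by Lemma 5(i).

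(d) ⇒ (a). Let $\mathcal A$ be unsolvable and without pins. We show that an unsolvable tree of blocks of depth at most $D$ maps to $\mathcal A$. Up to homomorphic equivalence there are finitely many such trees, since duplicate subtrees can be removed. Their disjunction is then a rewriting.

We use sparse incomparability [21, Theorem 5]: for finite structures $X\not\to Y$ and any $g$, there is a finite $X'$ of girth greater than $g$ with $X'\to X$ and $X'\not\to Y$. Here a repeated entry in a tuple counts as a cycle.

Take one relation symbol for each block $\mathcal B$. In $X$, whose domain is that of $\mathcal A$, it holds of the homomorphisms $\mathcal B\to\mathcal A$. In $Y$, whose domain is the set of colours, it holds of the solutions of $\mathcal B$. Then $X\not\to Y$. Apply the lemma with $g=2D+2$, and replace each tuple of $X'$ by a copy of its block. We get an unsolvable union of blocks that maps to $\mathcal A$. Remove blocks, keeping their individuals, until the union is minimally unsolvable.

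Choose a remaining block $\mathcal B$. Define the depth of an individual as the least number of blocks needed to reach it from the individuals of $\mathcal B$. By the girth condition, the blocks containing an individual of depth less than $D$ form a tree $\mathcal T$.

Suppose some block $\mathcal B'$ is not in $\mathcal T$. Let $s_0$ solve the union without $\mathcal B$, and let $s_1$ solve the union without $\mathcal B'$. Let Spoiler play the blocks of $\mathcal T$, with the atoms of $\mathcal B$ erased, using the types given by $s_0$ and $s_1$. By Lemma 5, Duplicator's answers give a solution $s$ of this tree. Extend $s$ by $s_0$ outside the tree.

Consider a connected set of at most $n$ individuals.

- If it meets depth $0$, then it misses $\mathcal B'$ and is coloured by $s_1$.
- If it meets a depth $\ge D$, then it misses $\mathcal B$ and is coloured by $s_0$.
- Otherwise, all its atoms belong to the tree that was played.

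In each case the labels are respected and there is no defect. So the whole union is solvable, a contradiction. Hence all blocks are in $\mathcal T$. ∎

## 4. An exponential bound on wires

**Theorem 7.** *There is an absolute constant $c$ such that, if $Q$ is FO-rewritable, all its wires have length at most $2^{cn^7}$.*

Throughout this section, $Q$ is FO-rewritable. We may assume that wires exist. By Theorem 6, they have a maximum length $N$. The *level* of an individual in a wire is its distance from $r_1$.

### 4.1. Few free individuals

**Lemma 8.** *Some wire of length $N$ has at most $N+1$ free individuals.*

*Proof.* Let $z$ be a free individual other than the ends. If $z$ has the same colour in some solution with $\lambda_0$ and some solution with $\lambda_1$, we can pin it to that colour and still have a wire. Otherwise call $z$ *essential*.

For essential $z$, glue two copies of the wire at $z$. Impose $\lambda_1$ in the first copy and $\lambda_0$ in the second. Each literal is satisfiable, by pulling back a solution. They are not jointly satisfiable, since $z$ is essential. So this *double* is a wire of length $d(r_1,z)+d(z,r_0)$. Consequently, in a wire of length $N$, every essential individual lies on a shortest path between the ends.

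Choose a wire of length $N$ with the fewest free individuals. All of them are ends or essential. Suppose two of them, $z$ and $z'$, have the same level. Neither is an end. Form the double at $z$, which has length $N$, and pin inessential individuals one at a time while possible.

The remaining free individuals lie on shortest paths between the ends, and all these paths pass through $z$. Apart from $z$, those in the first copy therefore come from levels below that of $z$, and those in the second copy from levels above it. So each original free individual has at most one free copy left, and $z'$ has none. This contradicts minimality. ∎

### 4.2. Few atoms

Pinned individuals could still surround each free one with exponentially many atoms. The next lemma shows that few atoms matter.

We use the topological Tverberg theorem [22]. Let $\pi$ be prime, $k\ge1$ and $m\ge(k+1)(\pi-1)$. Then, for every continuous map from the $m$-simplex to $\mathbb R^k$, there are $\pi$ pairwise disjoint faces whose images have a common point.

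**Lemma 9.** *An unsolvable pinned ABox $\mathcal A$ with $v$ free individuals stays unsolvable after deleting all but at most $2n^2(v+1)$ suitably chosen binary atoms.*

*Proof.* If $v=0$, one defect suffices. Let $v\ge1$, and assume that deleting any binary atom makes $\mathcal A$ solvable.

For every free $z$ and every body whose binary part holds at $z$, *protect* the atoms of one match. At most $nv$ atoms are protected. Let $e_0,\dots,e_m$ be the other binary atoms. Put $k=nv$ and choose a prime $\pi$ with $n<\pi\le2n$. It suffices to refute $m\ge(k+1)(\pi-1)$, because
$$nv+(nv+1)(2n-1)\le2n^2(v+1).$$

*An auxiliary ABox.* Write the points of the $m$-simplex in barycentric coordinates $x=(x_0,\dots,x_m)$. Let $K$ be as in Lemma 2. Triangulate the simplex so that adjacent vertices differ by less than $1/((m+1)K)$ in every coordinate.

The pinned ABox $\mathcal B$ has individuals $(a,x)$, where $a$ is in $\mathcal A$ and $x$ is a vertex of the triangulation. Labels and pins are inherited from $a$. It contains $R((a,x),(b,y))$ when

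- $R(a,b)\in\mathcal A$;
- $x$ and $y$ are equal or adjacent; and
- if $R(a,b)$ is $e_i$, then $x_i=y_i=0$.

Take a connected part of $\mathcal B$ with at most $K$ individuals, and a member $(a,x)$. Some $x_i$ is at least $1/(m+1)$, so the $i$th coordinate is positive throughout the part. The part therefore projects to $\mathcal A$ without $e_i$, and is solvable. By Lemma 2, $\mathcal B$ has a solution $s$.

*A continuous map.* Index coordinates by pairs $(z,w)$, where $z$ is free in $\mathcal A$ and $w$ is a variable of $u$. We assume that different disjuncts use different variables. There are at most $k$ pairs. At a vertex $x$, let coordinate $(z,w)$ of $f(x)$ be $1$ if $s(z,x)$ contains the label of $w$, and $0$ otherwise. Extend $f$ affinely over the triangulation.

The Tverberg theorem gives disjoint faces $\Phi_1,\dots,\Phi_\pi$ and points $\xi_j\in\Phi_j$ with the same image. Let $\sigma_j\subseteq\Phi_j$ be the smallest simplex of the triangulation containing $\xi_j$. A coordinate of $f(\xi_j)$ is positive iff it equals $1$ at some vertex of $\sigma_j$. Hence the set of coordinates that equal $1$ at some vertex of $\sigma_j$ does not depend on $j$.

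*A solution of $\mathcal A$.* Fix a vertex $x^*$ of $\sigma_1$ and put $t(a)=s(a,x^*)$. No free individual violates an axiom under $t$, because the protected atoms are present at $x^*$.

Any other defect of $t$ uses at most $n<\pi$ of the atoms $e_i$. As the faces are disjoint, there is $j$ such that all the corresponding coordinates $x_i$ vanish on $\Phi_j$. So the binary atoms of the defect have copies between any two vertices of $\sigma_j$.

A violation at a pinned individual now lifts to $\mathcal B[s]$ at any vertex of $\sigma_j$. A match $h$ of a disjunct lifts by $w\mapsto(h(w),x^w)$, where $x^w$ is a vertex of $\sigma_j$ chosen as follows. If $h(w)$ is pinned, any vertex will do. Otherwise coordinate $(h(w),w)$ equals $1$ at $x^*$, and we choose a vertex of $\sigma_j$ where it also equals $1$.

Since $s$ has no defects, $t$ solves $\mathcal A$, a contradiction. ∎

### 4.3. Pumping

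*Proof of Theorem 7.* Assume $N\ge12n$. Take the wire of Lemma 8, pin its ends according to its literals, apply Lemma 9, and restore the ends. The result is a wire whose length is at least $N$, hence exactly $N$. Keep only the component of the ends. This wire $\mathcal A$ has at most $2n^2N+1$ individuals. Fix solutions $s_0,s_1$ satisfying $\lambda_0,\lambda_1$.

A *slab* is the part induced by $3n$ consecutive levels. Between levels $1$ and $N-1$ there are at least $N/(4n)$ disjoint slabs. At least half of them have at most $16n^3$ individuals. Such a slab has at most $t=2^{16n^4}$ colourings. There are $2^{O(n^7)}$ such slabs up to isomorphisms preserving relative levels, pins, $s_0$ and $s_1$.

Suppose $N>2^{cn^7}$, with $c$ large enough. Then there are $t+1$ isomorphic slabs $S_0,\dots,S_t$, listed in order of levels. Let $W_j$ be the middle third of $S_j$, and identify each $W_j$ with one pinned ABox $W$ through the isomorphisms. For $1\le j\le t$, let $\mathcal A_j$ be the part running from the first level of $W_{j-1}$ to the last level of $W_j$.

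Build $\mathcal C$ from copies $W^0,\dots,W^{N+1}$ of $W$. Between each $W^{i-1}$ and $W^i$, insert copies of *all* of $\mathcal A_1,\dots,\mathcal A_t$ in parallel, identifying $W_{j-1}$ with $W^{i-1}$ and $W_j$ with $W^i$.

Both $s_0$ and $s_1$ induce solutions of $\mathcal C$. Indeed, a connected set of at most $n$ individuals either lies in one copy of some $\mathcal A_j$, or lies within distance $n-1$ of some $W^i$. In the latter case, the slab isomorphisms map it to $S_0$, preserving atoms and both colourings. By Lemma 4, some solution of $\mathcal C$ agrees with $s_1$ on $W^0$ and with $s_0$ on $W^{N+1}$.

For colourings $\omega,\omega'$ of $W$, write $\omega\to\omega'$ if *every* $\mathcal A_j$ has a solution equal to $\omega$ on $W_{j-1}$ and to $\omega'$ on $W_j$. The solution just found gives a walk from $s_1|_W$ to $s_0|_W$ in this digraph. The digraph has at most $t$ vertices and a loop at $s_0|_W$. So there is such a walk with exactly $t$ steps.

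Colour $\mathcal A_j$ by a solution witnessing the $j$th step. Use $s_1$ before $W_0$ and $s_0$ after $W_t$. Consecutive pieces agree on an overlap of $n$ levels, so there is no defect. This solution satisfies both $\lambda_0$ and $\lambda_1$, a contradiction. ∎

**Corollary 10.** *FO-rewritability of Boolean UCQs mediated by flat ontologies with role inclusions is in ExpSpace.*

*Proof.* By Theorems 6 and 7, it suffices to decide whether Duplicator wins $\mathsf G(2^{cn^7})$. The game has exponentially many rounds, and each move can be written and checked in exponential time. Alternating exponential time equals ExpSpace [23]. ∎

## 5. D-sirups with a 1-CQ

From now on the ontology is $\mathsf{cov}$, and queries use no concept names other than $F$ and $T$. An individual is a *variable* if it is labelled by $A$ and by neither $F$ nor $T$. Other individuals are *constants*. A *valuation* gives each variable exactly one of $F$ and $T$. It is a *Boolean solution* if it creates no match. An ABox is solvable iff it has a Boolean solution.

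*Boolean wires* are defined like wires, using Boolean solutions and literals $F(z)$, $T(z)$ on variables. A Boolean wire is *rigid* if each $\lambda_i$ holds in exactly one Boolean solution $s_i$, and $s_0,s_1$ differ at every variable.

**Lemma 11.** *(i) $(\mathsf{cov},u)$ is FO-rewritable iff its Boolean wires have bounded length.*

*(ii) Every Boolean wire becomes rigid after adding suitable $F$- and $T$-atoms.*

*(iii) A Boolean wire of length $L\ge2n$ has a variable at distance at least $L/2-n$ from both ends.*

*Proof.* (i) Adding the two literals of a Boolean wire as atoms gives an unsolvable ABox. Its critical parts contain both ends. So rewritability bounds the length, by Theorem 6.

Conversely, let $N$ bound the length. The proof of Lemma 4 applies to Boolean solutions, with added atoms in place of pins. Suppose a critical $\mathcal A$ has individuals $a,b$ with $d(a,b)>N+2n$. Take Boolean solutions $s$ of $\mathcal A-b$ and $s'$ of $\mathcal A-a$. Some Boolean solution of $\mathcal A-a-b$ agrees with $s$ within distance $n$ of $a$, and with $s'$ within distance $n$ of $b$. Extended by $s$ at $a$ and $s'$ at $b$, it solves $\mathcal A$, a contradiction. Now apply Theorem 6.

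(ii) While some variable has the same value in a solution with $\lambda_0$ and a solution with $\lambda_1$, add that value as an atom.

(iii) Any $n$ consecutive levels strictly between $0$ and $L$ contain a variable. Otherwise, we could use a solution with $\lambda_1$ before these levels and a solution with $\lambda_0$ everywhere else. ∎

### 5.1. The PSpace upper bound

Suppose each disjunct of $u$ has at most one solitary $F$-node. A *chain of length $m$* has distinct variables $v_0,\dots,v_m$ and copies $p_1,\dots,p_m$ of disjuncts. In $p_i$, the solitary $F$-node is identified with $v_i$, and a nonempty set $Y_i$ of solitary $T$-nodes is identified with $v_{i-1}$. The labels of these nodes are replaced by $A$. Otherwise the copies are disjoint. A chain is *live* if the all-$F$ and all-$T$ valuations are both Boolean solutions.

**Theorem 12.** *If each disjunct of $u$ has at most one solitary $F$-node, then $(\mathsf{cov},u)$ is FO-rewritable iff live chains have bounded length. This can be decided in PSpace.*

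*Proof.* In a Boolean solution of a chain, $T(v_{i-1})$ forces $T(v_i)$. So a live chain of length $m$ is a Boolean wire of length at least $m$, with literals $T(v_0)$ and $F(v_m)$.

For the converse, observe that Boolean solutions are closed under the *meet*, which assigns $T$ exactly where both solutions do. Indeed, twins can only be matched to constants. So a match in the meet is also a match in whichever solution gives $F$ to the image of the solitary $F$-node, if there is one.

Suppose $(\mathsf{cov},u)$ is not FO-rewritable. Take a long rigid wire and a variable $z$ far from both ends. One of its two distinguished solutions, say $s_1$, gives $T$ to $z$. Then $\lambda_1$ and $F(z)$ form a long Boolean wire. Make it rigid. The meet of its two distinguished solutions is the all-$F$ valuation. This is therefore the unique solution with $F(z)$, and the other distinguished solution is all-$T$.

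Let $v\ne z$ be a variable. Changing only $v$ to $T$ in the all-$F$ valuation creates a match $h$ of some disjunct. A nonempty set $Y$ of its solitary $T$-nodes is mapped to $v$, and the other $T$-nodes are mapped to constants. Since all-$T$ is a solution, the disjunct has a solitary $F$-node, and $h$ maps it to a variable $v'\ne v$. Moreover, $d(v,v')<n$.

Start at $r_1$ and repeat this step until $z$ is reached, if ever. This is possible for at least $d(r_1,z)/n$ steps. The disjuncts and sets $Y$ used define a chain. It maps homomorphically to the wire, sending variables to variables, and so it is live.

Finally, a chain is a word whose letters, the pairs $(p_i,Y_i)$, have polynomial size. A match uses at most $n+1$ consecutive copies. So a long chain is live iff all its factors of length $n+1$ are. Live chains are therefore unbounded iff the overlap digraph of live chains of length $n+1$ has a cycle. Its vertices and edges are recognisable in polynomial space, and hence so is the existence of a cycle. ∎

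### 5.2. From unions to single CQs

Both lower bounds use the following lemma.

**Lemma 13.** *Let $u=p_1\lor\dots\lor p_m$ have connected, twin-free disjuncts. One can construct in polynomial time a connected CQ $q$, whose solitary nodes are those of the $p_j$, such that $(\mathsf{cov},q)$ is FO-rewritable iff $(\mathsf{cov},u)$ is.*

*Proof.* Let $\Sigma$ be the set of binary predicates of $u$. Take fresh binary predicates $H,U_T,U_F,S_0,\dots,S_m$. The gadget $M(x)$ has extra nodes $c_1,\dots,c_m$ and two twins $o_T,o_F$. Its binary atoms are

- $H(x,x)$, $U_T(o_T,o_T)$ and $U_F(o_F,o_F)$;
- $R(o,o')$ for all $o,o'\in\{o_T,o_F\}$ and $R\in\Sigma\cup\{H,S_0,\dots,S_m\}$;
- $S_0(c_j,x)$ and $S_j(c_j,x)$ for each $j$;
- $S_i(c_j,o_T)$ and $S_i(c_j,o_F)$ for distinct $i,j\in\{1,\dots,m\}$.

Obtain $p_j^+$ from $p_j$ as follows. Add $H$ in both directions along every binary atom. Add a $U_T$-loop at every $T$-node and a $U_F$-loop at every $F$-node. Attach a fresh copy of $M$ to every node of $p_j$.

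Choose a node $x_j$ of each $p_j$. The CQ $q$ consists of disjoint copies of the $p_j^+$ and the atoms
$$S_j(c,x_j)\ \ (1\le j\le m),\qquad S_0(c,z_0),\qquad H(z_{i-1},z_i)\ \ (1\le i\le n),\qquad U_T(z_n,z_n),\qquad U_F(z_n,z_n).$$

Each $p_i^+$ maps into $\{o_T,o_F\}$: send the nodes with a $U_F$-loop to $o_F$ and all others to $o_T$. Mapping $c$ to $c_j$ therefore gives:

(∗) If $p_j^+$ has a match in which the image of $x_j$ has an $H$-walk of length $n$ to an individual with both $U$-loops, then $q$ has a match.

*Suppose $(\mathsf{cov},u)$ is FO-rewritable.* Given $\mathcal A$, define $\mathcal A_1$ on the individuals that satisfy $M$. This set does not depend on a valuation, since the labelled nodes of $M$ are twins. Keep the $\Sigma$-atoms accompanied by $H$ in both directions. Keep $T$-atoms at $U_T$-loops and $F$-atoms at $U_F$-loops. Label by $A$ exactly the variables of $\mathcal A$ that have both loops. Let $\mathcal A_2$ be the part of $\mathcal A_1$ within distance $n$ of an $A$-individual. As $\mathcal A_2$ is first-order definable in $\mathcal A$, it suffices to show that
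$$\mathsf{cov},\mathcal A\models q\quad\text{iff}\quad\mathcal A\models q\ \text{ or }\ \mathsf{cov},\mathcal A_2\models u.$$

The implication from right to left follows from (∗). Conversely, suppose that $\mathcal A\not\models q$ and that $\mathcal A_2$ has a Boolean solution for $u$. Every variable of $\mathcal A$ not yet valued fails $M$ or lacks a loop. Give it $T$ if it lacks the $U_T$-loop, and $F$ otherwise. It then cannot be the image of a labelled node of $q$.

A match of $q$ must send a solitary node of some $p_j$ to a variable, which is therefore an $A$-individual of $\mathcal A_2$. Since $p_j$ is connected, it is then matched in $\mathcal A_2$, a contradiction.

*Suppose $(\mathsf{cov},q)$ is FO-rewritable.* For an ABox $\mathcal B$ over $\Sigma\cup\{A,F,T\}$, form $\mathcal B^+$ by adding $H$ in both directions along the binary atoms, and both $U$-loops and a copy of $M$ at every individual. By (∗), a valuation with a match of $u$ in $\mathcal B$ has a match of $q$ in $\mathcal B^+$.

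Conversely, a match of $q$ sends $z_n$, and hence $z_0$, to an individual of $\mathcal B$. It thus sends $c$ to some $c_j$ and $x_j$ to an individual of $\mathcal B$. No $\Sigma$-atom leaves $\mathcal B$, so $p_j$ is matched in $\mathcal B$.

Now let $\mathcal B$ be critical for $u$. By Lemma 2, $\mathcal B^+$ has a part with at most $K$ individuals that is unsolvable for $q$. This part lies in $\mathcal B_0^+$ for an induced $\mathcal B_0\subseteq\mathcal B$ with at most $K$ individuals. Hence $\mathcal B=\mathcal B_0$, and Theorem 6 applies. ∎

### 5.3. The PSpace lower bound

A *word system* is an alphabet with a set of triples $(\gamma,i,\gamma')$, where $i\ge1$ is written in unary. A word is *admissible* if, for each triple, no $\gamma$ is followed $i$ places later by $\gamma'$.

**Lemma 14.** *(i) Given $m$ in unary, one can construct in polynomial time a word system $Z_m$ whose admissible words have bounded length and include one of length at least $2^m-1$.*

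*(ii) Deciding whether a word system has arbitrarily long admissible words is PSpace-hard.*

*Proof.* (i) Fix a base $b\ge2$. A letter has a position modulo $m$, a digit and a carry bit. Positions advance cyclically, dividing the word into rows. The carry at position $0$ is $1$. Within a row, the next carry is $1$ iff the current carry is $1$ and the digit is $0$. That combination is excluded at position $m-1$. Each digit equals the digit $m$ places earlier plus its own carry, modulo $b$.

Each complete row thus spells the successor of the preceding row, without overflow. The rows $1,\dots,b^m-1$ form an admissible word.

(ii) We reduce from corridor tiling with prescribed first and last rows of width $m$, which is PSpace-complete [24]. Take $b$ greater than the number of tiles. Add to each letter a tile and a flag, the flag being constant on each row. Require horizontal compatibility within rows. A flagged row must be the prescribed first row, and the row before it must be the prescribed last row. Require vertical compatibility and the condition on digits only when the later letter is unflagged.

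A sufficiently long admissible word has two flagged rows, and so contains a tiling. Conversely, a shortest tiling has fewer than $b^m$ rows and can be repeated indefinitely. ∎

**Theorem 15.** *FO-rewritability of d-sirups with a 1-CQ is PSpace-complete.*

*Proof.* Theorem 12 gives the upper bound, after exchanging $F$ and $T$ if necessary. For the lower bound, take a word system. Let $u$ have the disjunct
$$p=F(x)\land\bigwedge_\gamma\big(E(x,y_\gamma)\land P_\gamma(x,y_\gamma)\land T(y_\gamma)\big).$$
For each triple $(\gamma,i,\gamma')$, add a disjunct consisting of an $E$-path $x_0,\dots,x_{i+2}$ with $P_\gamma(x_0,x_1)$ and $P_{\gamma'}(x_i,x_{i+1})$.

In a live chain of length $m$, choose a letter on each edge of the path $v_m,\dots,v_1$. These letters form an admissible word of length $m-1$.

Conversely, an admissible word defines a chain with singleton sets $Y_i$. The path disjuncts have no match in it, because an $E$-edge followed by another one joins two variables. The disjunct $p$ has no match under the all-$F$ or the all-$T$ valuation. So the chain is live.

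Now apply Theorem 12 and Lemmas 13 and 14. The resulting CQ has exactly one solitary $F$-node. ∎

**Remark 16.** The reduction in [2] rests on two properties, (leaf) and (branch), stated in Section 3.3.3 of its arXiv version. They cannot hold together. In the notation of that paper, take a cactus $\mathcal C$ with a correct, non-rejecting segment $\mathfrak s$ at which a configuration tree must branch. Obtain $\mathcal C_i$ by cutting off the subtree at the node $t_i$ of $\mathfrak s$ and restoring $T(t_i)$.

By (leaf), there are homomorphisms $h_i\colon q^-_{TT}\to\mathcal C_i$ into $\mathfrak s$. By (branch), $h_0$ fixes $t_0$ and sends $t_1$ to a node that is labelled $T$ in $\mathcal C$. It also fixes the focus. Extended by the identity, it is thus a homomorphism $\mathcal C_1\to\mathcal C$. Its composition with $h_1$ maps $q^-_{TT}$ into the correct segment $\mathfrak s$ of $\mathcal C$, contrary to (leaf). None of our proofs depends on this remark.

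## 6. Proving ExpSpace-hardness: two-bit links

Theorem 12 shows that, for 1-CQs, branching is never needed to witness non-rewritability. To force branching, we represent each tree node by two consecutive individuals and use the four possible pairs of values.

### 6.1. Representing trees by links

A *grammar* has an alphabet $\Gamma$, a set of *root letters*, and productions $\gamma\to\gamma_1\dots\gamma_k$ with $0\le k\le3$. In addition, each letter has a conjunction $\Lambda_\gamma(a,b)$ of binary atoms on $a,b$. This contains $E(a,b)$ and $P_\gamma(a,b)$, and no other atom with $E$ or any $P_{\gamma'}$. A pair satisfying $\Lambda_\gamma$ is a *$\gamma$-link*, with *upper end* $a$ and *lower end* $b$.

A *window* for a production $\gamma\to\gamma_1\dots\gamma_k$ consists of a $\gamma$-link $(a,b)$, the *parent*, and $\gamma_i$-links $(a_i,b_i)$ with $E(b,a_i)$, the *children*.

A *derivation tree* $t$ is a finite tree with a root letter at the root, in which every node is expanded by a production. Leaves use productions with $k=0$. The ABox $\mathcal A_t$ has a separate link for each node, and an $E$-atom from its lower end to the upper end of each child.

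Let $\boldsymbol e$ be a UCQ with connected disjuncts and no concept names. We say that $\boldsymbol e$ *bounds* the grammar if there is $L$ such that $\boldsymbol e$ holds in every structure containing links $(a_1,b_1),\dots,(a_L,b_L)$ with $E(b_i,a_{i+1})$ for all $i<L$.

The value of a link is one of $FF,FT,TF,TT$. We order values coordinatewise, with $F<T$. An assignment of values to a window is *bad* if

- no child is $TT$, and
- the parent is $TT$ or fails to be $\le$ some child.

Badness is preserved by lowering the children or raising the parent. Let $u$ be the union of the following twin-free queries:

**(U1)** the disjuncts of $\boldsymbol e$;

**(U2)** $P_\gamma(a,b)\land P_{\gamma'}(b,c)$ for all $\gamma,\gamma'$, and $P_\gamma(a,b)\land P_{\gamma'}(a,b')$ and $P_\gamma(a,b)\land P_{\gamma'}(a',b)$ for $\gamma\ne\gamma'$;

**(U3)** a link with a root letter and value $FF$;

**(U4)** a window with a bad assignment.

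This UCQ has polynomial size.

### 6.2. Forcing a complete tree

**Lemma 17.** *If $\boldsymbol e$ bounds the grammar, then $(\mathsf{cov},u)$ is not FO-rewritable iff $\mathcal A_t\not\models\boldsymbol e$ for some derivation tree $t$.*

*Proof.* (⇐) Label every individual of $\mathcal A_t$ by $A$. Giving all links the value $TF$, or all links the value $FT$, is a Boolean solution. There are no others. Indeed, by induction from the leaves, no link is $TT$ and each parent is $\le$ its children, while the root is not $FF$.

Glue many copies of $\mathcal A_t$ in a row, consecutive copies sharing alternately the upper and the lower end of the root link. The result maps homomorphically to $\mathcal A_t$ and has exactly two Boolean solutions, which differ everywhere. This gives arbitrarily long Boolean wires.

(⇒) Call a variable *blocked* in a solution if changing its value alone creates a match. In a rigid wire, every variable except the ends is blocked in both distinguished solutions. By Lemma 11, for every radius there is an ABox with two complementary solutions and a variable $z$ such that all variables within that radius of $z$ are blocked in both.

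These are first-order conditions on a structure expanded by a valuation and a constant for $z$. Apply compactness and take the component of $z$. We obtain a possibly infinite structure with at least one variable and complementary solutions $s_0,s_1$, in which *every* variable is blocked in both.

Split each constant labelled by both $F$ and $T$ into an $F$-copy and a $T$-copy, lifting all binary atoms. As $u$ is twin-free, this does not affect the existence of matches. From now on, consider only links both of whose ends have values.

By (U2), no individual is both an upper and a lower end, and links sharing an end have the same letter. This gives an *exchange property*: in a window, we may replace a child by any link with the same upper end, and the parent by any link with the same lower end.

Say that an upper end is *above* the lower ends linked to it, and a lower end is above the upper ends that are its $E$-successors. Close this relation transitively. As $\boldsymbol e$ bounds the grammar and has no match, we get a strict order of finite height.

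The *tight* ends form the least set such that

- every end that is an $F$-constant is tight;
- an upper end linked to a tight lower end is tight;
- if a window is *firm*, meaning that all its children have tight upper ends, then the lower end of its parent is tight.

**Claim 17.1.** *In both solutions, no link with a tight lower end is $TT$. The parent of a firm window is not $TT$ and is $\le$ each child.*

We use induction from below. In a firm window, the upper end of each child is an $F$-constant or is linked to a tight lower end. Either way, it lies on a link that is not $TT$. Exchange every $TT$-child for such a link. The new window is not bad, so its parent is not $TT$ and is $\le$ all its children. The parent is trivially $\le$ the replaced children too.

A link with a tight lower end either ends in an $F$-constant or is, by exchange, the parent of a firm window. This proves the claim.

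**Claim 17.2.** *Every variable is tight.*

Every variable is an end, since it is blocked. Suppose $v$ is a lowest non-tight variable. Then all non-tight ends below $v$ are $T$-constants. Take the solution in which $v$ is $F$, and change $v$ to $T$. This creates a bad window. By monotonicity, $v$ lies on its parent.

The lower end of this parent is not tight, since otherwise $v$ would be. So some child has a non-tight upper end, and hence a non-tight lower end. This child is $TT$, contradicting badness. This proves the claim.

Call a link *alternating* if it is $TF$ in one solution and $FT$ in the other.

**Claim 17.3.** *Some link with a root letter is alternating.*

Let $v$ be a highest variable. Take the solution in which $v$ is $T$, and change $v$ to $F$. Suppose this creates a bad window. By monotonicity, $v$ lies on a child, so the parent consists of constants. No child is $TT$, so each child has an end that is a variable or an $F$-constant. By Claim 17.2, the window is firm.

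By Claim 17.1, the parent is not $TT$ and is $\le$ every child in both solutions. After the change, each end still has its value from one of the two solutions. So the window is not bad, a contradiction.

The change therefore creates a match of (U3), on a link containing $v$. The other end of this link is $F$ when $v$ is $T$. In the other solution $v$ is $F$, so by (U3) that end is $T$. This proves the claim.

Now let $(a,b)$ be any alternating link. Its lower end is a tight variable, so by exchange $(a,b)$ is the parent of a firm window. By Claim 17.1, the upper end $a_i$ of each child is $T$ in the solution where $a$ is $T$. So $a_i$ is not an $F$-constant, and it is linked to a tight lower end $b_i$.

In both solutions, $(a_i,b_i)$ is not $TT$ and is $\ge(a,b)$. It is therefore alternating. Thus every alternating link is the parent of a window with alternating children.

Start from Claim 17.3 and repeat. Since the height is finite, we obtain a derivation tree $t$ such that $\mathcal A_t$ maps homomorphically to our structure. Hence $\mathcal A_t\not\models\boldsymbol e$. ∎

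### 6.3. Representing computations by trees

Fix an alternating Turing machine that decides an ExpSpace-complete language in exponential time [23]. On input $w$, it uses the cells $0,\dots,2^k-1$ and halts on all branches within $2^k$ steps, where $k$ is polynomial in $|w|$.

Each non-halting configuration has two successors, numbered $0$ and $1$. A cell holds a tape symbol or a pair of a state and a symbol. Its content in successor $j$ is a function $\delta_j$ of its own content and those of its two neighbours, with blanks assumed beyond the tape.

**Lemma 18.** *Given $w$, one can construct in polynomial time a grammar and a UCQ $\boldsymbol e$ bounding it, such that the machine accepts $w$ iff $\mathcal A_t\not\models\boldsymbol e$ for some derivation tree $t$.*

*Proof.* There are three kinds of *basic letters*:

- $\mathsf{conf}(j,\theta)$, for $j\in\{0,1,\mathsf{init}\}$ and a state $\theta$;
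- $\mathsf{addr}(i,\epsilon)$, for $0\le i\le k$ and $\epsilon\in\{0,1\}$;
- $\mathsf{cell}(\bar\xi)$, for a triple $\bar\xi$ of cell contents.

A node $\mathsf{conf}(j,\theta)$ has a child $\mathsf{addr}(0,0)$. If $\theta$ is accepting, it has no other child. If $\theta$ is existential, it also has one child $\mathsf{conf}(j',\theta')$ with $j'\in\{0,1\}$. If $\theta$ is universal, it also has children $\mathsf{conf}(0,\theta')$ and $\mathsf{conf}(1,\theta'')$. Rejecting states have no production.

For $i<k$, a node $\mathsf{addr}(i,\epsilon)$ has children $\mathsf{addr}(i+1,0)$ and $\mathsf{addr}(i+1,1)$. A node $\mathsf{addr}(k,\epsilon)$ has one $\mathsf{cell}$-child, which is a leaf. Thus each $\mathsf{conf}$-node has one triple for each $k$-bit address.

The letters of the grammar are pairs $\gamma=(\sigma,\kappa)$, where $\sigma$ is a basic letter and $\kappa$ is a letter of the word system $Z_{k+3}$. The productions allow arbitrary second components. The root letters have $\sigma=\mathsf{conf}(\mathsf{init},\theta_0)$, where $\theta_0$ is the initial state.

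Besides $E(a,b)$ and $P_\gamma(a,b)$, the conjunction $\Lambda_\gamma$ contains $L_\sigma(a,b)$ and $L_\kappa(a,b)$. It also contains $J(b,b)$ if $\sigma=\mathsf{addr}(i,0)$, and $J(b,a)$ if $\sigma=\mathsf{addr}(i,1)$.

In $\mathcal A_t$, the relation $E$ is a directed tree. So a CQ can describe a path of nodes and prescribe letter components at any of them. The disjuncts of $\boldsymbol e$ describe the following errors.

1. The second components along a branch violate a triple of $Z_{k+3}$.
2. The triples at consecutive addresses of a configuration do not overlap correctly, or a triple at an end of the tape has a non-blank outer entry.
3. A cell shows a state different from that of its $\mathsf{conf}$-node.
4. A cell of the initial configuration has the wrong content.
5. A configuration has the triple $\bar\xi$ at some address, while its child $\mathsf{conf}(j,\theta')$ has a content other than $\delta_j(\bar\xi)$ at the same address.

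Errors 1–4 are covered by polynomially many tree-shaped CQs. For error 2, consecutive addresses have the form $\alpha01^i$ and $\alpha10^i$, so it suffices to follow two prescribed paths from a common node. For error 4, the addresses beyond the input form at most $k+1$ classes, each determined by a prefix.

For error 5, follow paths from a $\mathsf{conf}$-link $(a,b)$ to one of its cells and to a cell of the child configuration. For $1\le i\le k$, let $y_i$ and $y_i'$ be the lower ends of the level-$i$ address links on these paths. Their $E$-distances from $b$ are $2i+2$ and $2i+4$.

Add the atoms $J(y_i,x_i)$ and $J(y_i',x_i')$. Add also $E$-paths of lengths $2i+2$ and $2i+4$ from a fresh $z_i$ to $x_i$ and $x_i'$, respectively. In $\mathcal A_t$, each of the two paths forces $z_i=b$ if its address bit is $0$, and $z_i=a$ if it is $1$. So the added atoms can be matched iff the two addresses coincide.

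Error 1 ensures that $\boldsymbol e$ bounds the grammar. By induction from the root, a derivation tree without errors encodes an accepting computation tree. Conversely, an accepting computation tree gives a derivation tree with at most $2^k+k+3$ nodes per branch. Take an admissible word of $Z_{k+3}$ of at least that length, and use its $i$th letter at the $i$th node of every branch. The resulting tree has no errors. ∎

*Proof of Theorem 1.* Item 3 is Theorem 15. The upper bounds in items 1 and 2 follow from Corollary 10. Lemmas 18, 17 and 13 reduce an ExpSpace-complete problem to non-rewritability of d-sirups, and ExpSpace is closed under complement.

For Schema.org, replace $\mathsf{cov}$ by the domain restriction $\exists R\sqsubseteq F\sqcup T$ with a fresh $R$. The two OMQs reduce to each other by the first-order translations $A(x)\mapsto\exists y\,R(x,y)$ and $R(x,y)\mapsto A(x)\land x=y$. ∎

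## 7. Conclusion

Over arbitrary ABoxes, one covering axiom and one Boolean CQ already make FO-rewritability as hard to recognise as it is for all flat ontologies and Boolean UCQs. The complexity is ExpSpace, and it drops to PSpace for 1-CQs. Both upper bounds depend on the data being able to fix the choices left by the ontology. Monadic (disjunctive) datalog programs whose derived predicates are excluded from the data lack this property.

### 7.1. Next steps

1. The 2ExpTime lower bound for boundedness of monadic single-rule datalog programs in [2] comes from the reduction discussed in Remark 16. Our results do not refute it for general single-rule programs, but it needs a new proof.
2. The triple-exponential lower bound on UCQ-rewritings in [1, Section 3.4] uses the same reduction and should be re-examined.
3. Does the ExpSpace bound extend to queries with answer variables, or to $\textit{DL-Lite}_{bool}$ ontologies?
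4. Lemma 9 is a combinatorial statement. Does it have a combinatorial proof?
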